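\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}
\newcommand{\lu}{\overline{\ell}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{A Fully Polynomial Approximation Scheme for Two-Stage Robust Conic AC Optimal Power Flow in Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter considers two-stage robust optimal power flow with second-order cone program (SOCP) recourse, under budgeted injection uncertainty and branch outages. In every radial network, the problem is approximated by one explicit linear program whose size is polynomial in the network size and in the reciprocal of the feasibility tolerance. The key is a form of strong duality that holds over a finite set of prices, with no constraint qualification. Unless $\mathrm{P}=\mathrm{NP}$, no such scheme exists for the non-convex AC equations, for binary first-stage decisions, or with a running time polynomial in the logarithm of the tolerance.
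\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ualizing} the second-order cone program (SOCP) relaxation of AC optimal power flow (OPF) \cite{jabr,low} is the usual first step when an operator must prepare for the worst of exponentially many load patterns or outages, e.g., \cite{lee,wu}. It turns a max--min problem into a single maximization, which can be embedded in column-and-constraint generation \cite{ccg}. To justify this step, Cao, Wang and Zeng \cite{cao,cao2} gave closed-form conditions under which the relaxation of a radial network is strictly feasible. The conditions in \cite{cao} ask that zero be an admissible injection at every node other than the substation, so they exclude firm loads.

Equality of the primal and dual values does not by itself make the robust problem tractable. The dualized worst-case problem is bilinear, and its mixed-integer linearization needs bounds on the multipliers. Polynomial-size alternatives, e.g., affine policies, convex restrictions and fixed levels of lift-and-project hierarchies \cite{bental,louca,dlee,subramanyam}, are not guaranteed to reach a prescribed accuracy. On trees, dynamic programming over discretized flows gives approximation schemes for a \emph{single} scenario \cite{bienstock,dvijotham}, but it does not handle a maximum over scenarios of a minimum over flows. The closest robust results known to us concern linear models. Atamt\"urk and Zhang \cite{atamturk} showed that the separation problem of two-stage robust single-commodity flow is tractable on arborescences and NP-hard on bipartite graphs. Agra et al.\ \cite{agra} gave dynamic programs and approximation schemes for budgeted problems such as lot sizing.

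In this letter, we show that the whole min--max--min problem with SOCP recourse is solved in radial networks, to any tolerance, by one linear program (LP) of polynomial size. To our knowledge, this is the first such guarantee. Impedances and flow directions are arbitrary, and neither strict feasibility nor complete recourse is assumed. A second LP returns exactly feasible decisions, and the method extends to convex recourse of bounded treewidth. We also prove that the same task is intractable for the non-convex AC equations, even with identical lines and a common voltage band. Treating prices as the adversary's variables \cite{deruiter} and writing a dynamic program as an LP \cite{martin} are known ideas. What makes them work here is that one short list of values per price suffices for all decisions and all scenarios.

\section{Robust Conic AC Optimal Power Flow Model}

Let the network be a tree on $\N=\{0\}\cup\N^+$, where $\N^+=\{1,\dots,n\}$, rooted at the substation $0$. For $i\in\N^+$, the letter $j$ always denotes the parent of $i$, and branch $i$ joins $i$ to $j$. We write $k\to i$ if $k$ is a child of $i$. Branch $i$ has impedance $z_i$, squared current $\ell_i$ and flow $S_i$ leaving node $i$. Node $i$ has squared voltage $v_i$, injection $s_i$ and cost $g_i$. We set $S_0=0$ and fix $\vl_0=v_0=\vu_0$. A star denotes complex conjugation.

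The operator first chooses a vector $y\in Y$ of arbitrary dimension. Each node then takes a state $u_i$ from a finite list $U_i$. A state $a\in U_i$ specifies an integer weight $b_i(a)\in[0,B]$, a polyhedron $D_i(a)$ of admissible triples $(y,s_i,g_i)$, and whether branch $i$ is in service. The set of scenarios is
\[
\mathcal U=\Big\{u\in\prod_{i\in\N}U_i:\ \sum_{i\in\N}b_i(u_i)\le B\Big\}.
\]
After observing $u$, the operator solves the relaxed branch flow model
\begin{align}
&\textbf{OPF-Cr}:\quad Q(y,u)=\min\ \sum_{i\in\N}g_i \label{obj}\\
&\text{s.t. }\ (y,s_i,g_i)\in D_i(u_i),\quad\forall i\in\N \label{dev}\\
&s_i=S_i-\sum_{k:k\to i}(S_k-z_k\ell_k),\quad\forall i\in\N \label{bal}\\
&v_j=v_i-2\re(z_i^*S_i)+|z_i|^2\ell_i,\quad\forall i\text{ in service} \label{drop}\\
&\ell_i=0,\quad\forall i\text{ out of service} \label{out}\\
&|S_i|^2\le v_i\ell_i,\quad\forall i\in\N^+ \label{cone}\\
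&0\le\ell_i\le\lu_i,\quad\vl_i\le v_i\le\vu_i,\quad\forall i\in\N^+ \label{lim}
\end{align}
with $Q=+\infty$ in case of infeasibility. The robust problem is
\begin{equation}
\mathrm{OPT}=\inf_{y\in Y}R(y),\qquad R(y)=\max_{u\in\mathcal U}Q(y,u). \label{ropf}
\end{equation}

\begin{remark}
Giving weight one to each outage yields the $N-B$ security criterion. Continuous load deviations with $|\xi_i|\le1$ and $\sum_i|\xi_i|\le B$ \cite{bertsimas} are covered by the states $\xi_i\in\{-1,0,1\}$ of weight $|\xi_i|$, because the recourse value is convex in $\xi$ and is therefore maximal at a vertex. Zero weights give interval uncertainty. In all these cases we may take $B\le n+1$. First-stage costs can be included in $g_0$.
\end{remark}

To define tolerances, fix positive rational nodal ratings
\begin{equation}
\kappa_i\ge\sum_{\text{branches }k\text{ at node }i}\big(\vu_i\lu_k\big)^{1/2},\quad\forall i\in\N. \label{kappa}
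\end{equation}
For $\eps\in[0,1]$, a point is \emph{$\eps$-feasible} if it satisfies \eqref{dev}--\eqref{lim} after two changes:
\begin{itemize}
\item $s_i$ in \eqref{bal} becomes $s_i+e_i$, for some mismatch $|e_i|\le\eps\kappa_i$;
\item the limits in \eqref{lim} become $(1+\eps)\lu_i$, $(1-\eps)\vl_i$, $(1+\eps)\vu_i$.
\end{itemize}
Constraints \eqref{dev} and \eqref{drop}--\eqref{cone} remain exact. Let $Q_\eps(y,u)$ be the least cost of an $\eps$-feasible point, and let $R_\eps(y)=\max_uQ_\eps(y,u)$.

In the other direction, let $R_{-\eps}(y)$ be the worst-case cost when the limits are $(1-\eps)\lu_i$, $(1+\eps)\vl_i$, $(1-\eps)\vu_i$ and the \emph{adversary} chooses the mismatches $|e_i|\le\eps\kappa_i$ together with $u$. Then $R_\eps\le R\le R_{-\eps}$.

\section{Finite Strong Duality Ensuring Tractability}

The derivations rest on the following assumptions.
\begin{description}
\item[A1.] The data are rational, and each $D_i(a)$ is given by linear inequalities. On $D_i(a)$, $s_i$ is bounded and $0\le g_i\le\overline g_i$. We put $G=\sum_i\overline g_i>0$.
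\item[A2.] For all $i\in\N$, $\vl_i>0$ and $\vu_i\le3\vl_i$.
\item[A3.] Every $U_i$ contains a state of weight zero.
\end{description}
By A3, every state occurs in some scenario. Throughout this section, $\eps\in(0,1/2]$ and $\eta\in(0,G)$ are given rational tolerances on feasibility and on cost.

\subsection{\textbf{OPF-Cr} Reformulation with Local Blocks}

Let $\hat D_i(a)$ be the part of $D_i(a)$ where $|\re s_i|,|\im s_i|\le\kappa_i$. Give branch $i$ its own copy $w_i$ of the voltage $v_j$. Let $\mathcal L_i(a)$ be the set of $(S_i,\ell_i,v_i,w_i)$ with $\vl_j\le w_i\le\vu_j$ that satisfy constraints \eqref{drop}--\eqref{lim} of branch $i$ in state $a$, with $w_i$ in place of $v_j$.

With $T_i=S_i-z_i\ell_i$, the identity $w_i\ell_i-|T_i|^2=v_i\ell_i-|S_i|^2$ holds on $\mathcal L_i(a)$. Hence $|S_i|^2\le\vu_i\lu_i$ and $|T_i|^2\le\vu_j\lu_i$, and \eqref{kappa} gives
\begin{equation}
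|S_i|+\sum_{k:k\to i}|T_k|\le\kappa_i,\quad\forall i\in\N. \label{flowbound}
\end{equation}

Let $\mathbb X(y,u)$ be the set of points $x$ whose nodal variables satisfy $(y,s_i,g_i)\in\hat D_i(u_i)$ and whose branch variables lie in $\mathcal L_i(u_i)$. It is a product of compact convex sets.

Order the children of every node. When they exist, let $i'$ be the first child of $i$ and $i''$ the next sibling of $i$. Put $w_i^-=v_j$ if $i=j'$, and $w_i^-=w_k$ if $i=k''$. The blocks are coupled through the residuals
\begin{equation}
\rho_i=\frac{s_i-S_i+\sum_{k:k\to i}T_k}{\kappa_i},\qquad
\sigma_i=\frac{w_i-w_i^-}{\vl_j}, \label{res}
\end{equation}
defined for $i\in\N$ and $i\in\N^+$, respectively. We discard $\sigma_{0'}$, which vanishes identically. The remaining $3n+1$ real residuals $\re\rho_i$, $\im\rho_i$, $\sigma_i$ are denoted by $r_c(x)$, $c\in\C$. They are linear in $x$, and \eqref{flowbound} and A2 give
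\begin{equation}
|r_c(x)|\le2,\quad\forall x\in\mathbb X(y,u),\ c\in\C. \label{two}
\end{equation}
By \eqref{flowbound}, the feasible points of \textbf{OPF-Cr} correspond exactly to the points of $\mathbb X(y,u)$ with zero residuals.

Set $\delta_c=\eps/4$ for the power residuals and $\delta_c=\eps/(4n)$ for the voltage residuals. The next lemma removes voltage residuals at a price that does not depend on the impedances.

\begin{lem}\label{lem:repair}
If $x\in\mathbb X(y,u)$ and $|r_c(x)|\le\delta_c$ for all $c\in\C$, then $Q_\eps(y,u)\le\sum_ig_i$.
\end{lem}

\begin{proof}
Let $n_j$ be the number of children of $j$. Summing the residuals $\sigma$ along the siblings and using $w_i\ge\vl_j$, we get $|v_j/w_i-1|\le n_j\eps/(4n)$. Define $t_0=1$ and $t_i=t_jv_j/w_i$. The numbers $n_j$ along a path add up to at most $n$, so
\[
1-\eps/4\le t_i\le\exp(\eps/4)\le1+\eps/2 .
\]
Replace $(S_i,\ell_i,v_i)$ by $t_i(S_i,\ell_i,v_i)$, and keep $s_i$ and $g_i$. Constraints \eqref{drop}--\eqref{cone} are homogeneous and $t_iw_i=t_jv_j$, so they now hold exactly. The widened limits hold as well. By \eqref{flowbound}, the mismatch in \eqref{bal} is at most
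\[
\kappa_i|\rho_i|+\tfrac{\eps}{2}\kappa_i\le\big(\tfrac{\sqrt2}{4}+\tfrac12\big)\eps\kappa_i\le\eps\kappa_i .
\]
The new point is thus $\eps$-feasible, and its cost is unchanged.
\end{proof}

\subsection{Strong Duality over a Finite Set of Prices}

For prices $\pi\in\mathbb R^{\C}$, the dual function is
\begin{equation}
L(y,u,\pi)=\min_{x\in\mathbb X(y,u)}\ \sum_{i\in\N}g_i+\sum_{c\in\C}\pi_cr_c(x). \label{dual}
\end{equation}
Put $M_c=4G/\delta_c$, $k_c=\lceil4/\delta_c\rceil$ and $\eta_0=\eta/(4|\C|)$. Let $\Pi_c$ consist of $0$ and of all floating-point numbers
\begin{equation}
\pm2^p\,\frac{k}{k_c}\,\eta_0,\qquad p,k\in\mathbb Z,\quad p\ge0,\quad k_c\le k<2k_c, \label{grid}
\end{equation}
that lie in $[-M_c,M_c]$. Let $\Pi=\prod_c\Pi_c$. With
\[
K=\frac1\eps\log\frac{|\C|\,G}{\eps\eta},
\]
a power price takes $O(K)$ values and a voltage price takes $O(nK)$ values. The set $\Pi$ does not depend on $y$, on $u$, on the impedances or on the limits.

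\begin{lem}\label{lem:dual}
Whenever $\mathbb X(y,u)\ne\emptyset$,
\begin{equation}
\min\{Q_\eps(y,u),2G\}-\frac\eta2\le\max_{\pi\in\Pi}L(y,u,\pi)\le Q(y,u). \label{finite}
\end{equation}
\end{lem}

\begin{proof}
The right inequality is weak duality. For the left one, consider the penalized value
\[
V=\min_{x\in\mathbb X(y,u)}\sum_ig_i+\sum_cM_c\max\Big\{|r_c(x)|-\frac{\delta_c}2,\,0\Big\}.
\]
If a minimizer has $|r_c|\le\delta_c$ for all $c$, then $V\ge Q_\eps(y,u)$ by Lemma~\ref{lem:repair}. Otherwise one penalty term exceeds $M_c\delta_c/2=2G$, and all other terms are nonnegative. In both cases $V\ge\min\{Q_\eps(y,u),2G\}$.

The penalty of $r_c$ is the maximum of $\pi_cr_c-\delta_c|\pi_c|/2$ over $|\pi_c|\le M_c$. The resulting function of $(x,\pi)$ is continuous, affine in $x$ and concave in $\pi$, and both variables range over compact convex sets. By the minimax theorem \cite[Cor.~37.3.2]{rockafellar}, the minimum and the maximum can be exchanged. So some $\pi$ with $|\pi_c|\le M_c$ satisfies
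\begin{equation}
L(y,u,\pi)=V+\sum_c\delta_c|\pi_c|/2. \label{surplus}
\end{equation}
Round each $\pi_c$ toward zero to $\hat\pi_c\in\Pi_c$. The error is at most $\eta_0$ if $|\pi_c|<\eta_0$, and at most $|\pi_c|/k_c\le\delta_c|\pi_c|/4$ otherwise. By \eqref{two} and \eqref{surplus},
\[
L(y,u,\hat\pi)\ge L(y,u,\pi)-2\sum_c\Big(\frac{\delta_c|\pi_c|}4+\eta_0\Big)=V-\frac\eta2,
\]
which completes the proof.
\end{proof}

\begin{remark}
With finite limits, a feasible \textbf{OPF-Cr} has a nonempty bounded optimal set. Its primal and dual values then agree by classical convex duality \cite[Thm.~30.4]{rockafellar}. The same holds for the model of \cite{cao}, so the gaps observed numerically there are not differences of exact optimal values. Strict feasibility matters for the attainment of the dual value. Lemma~\ref{lem:dual} does not need attainment, because the surplus in \eqref{surplus} pays for rounding a price of any magnitude.
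\end{remark}

\subsection{Linear Programming Formulation}

Let $\lambda_i$ be the complex number formed by the prices of $\re\rho_i$ and $\im\rho_i$. Let $\mu_i$ be the price of $\sigma_i$, taken as zero when that residual is absent. The dual function separates as $L=\sum_{i\in\N}(\varphi_i+\psi_i)$, where $\psi_0=0$ and, for $a=u_i$,
\begin{align}
\varphi_i(y,a,\lambda_i)&=\min_{(s,g):\,(y,s,g)\in\hat D_i(a)}\ g+\frac{\re(\lambda_i^*s)}{\kappa_i}, \label{phi}\\
\psi_i(a,\pi)&=\min_{\mathcal L_i(a)}\Big\{\frac{\re(\lambda_j^*T_i)}{\kappa_j}-\frac{\re(\lambda_i^*S_i)}{\kappa_i}\nonumber\\
&\qquad\qquad+\frac{(\mu_i-\mu_{i''})w_i}{\vl_j}-\frac{\mu_{i'}v_i}{\vl_i}\Big\}. \label{psi}
\end{align}
The numbers $\psi_i$ do not depend on $y$. Each $\mathcal L_i(a)$ is described by a fixed number of constraints of degree at most two in five real variables. Solvability of such systems is decidable in polynomial time \cite{renegar}. We can therefore test whether $\mathcal L_i(a)$ is empty. If it is not, bisection gives rational numbers $\tilde\psi_i$ with
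\begin{equation}
\psi_i-\eta/(2n)\le\tilde\psi_i\le\psi_i. \label{approx}
\end{equation}
We set $\tilde\psi_0=0$.

For $i\in\N^+$, let the \emph{bag} $\C_i\subseteq\C$ consist of the real and imaginary parts of $\rho_i$ and $\rho_j$, and of those of $\sigma_i,\sigma_{i'},\sigma_{i''}$ that are present. Let $\C_0=\{\re\rho_0,\im\rho_0\}$. The terms of node $i$ involve only the prices in $\C_i$.

Let $\mathcal T$ be the binary tree on $\N$ in which the children of $i$ are $i'$ and $i''$. The nodes whose bags contain a given residual are connected in $\mathcal T$. For $\rho_i$ they form the path $i,i',(i')'',\dots$, and for $\sigma_i$ they are $i$ and its parent in $\mathcal T$. Let $E_i$ be the intersection of $\C_i$ with the bag of the parent of $i$ in $\mathcal T$, and let $E_0=\emptyset$.

We now define a linear system. For each node $i$, state $a$ and value $\lambda$ of $\lambda_i$ allowed by $\Pi$, introduce a planned response
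\begin{equation}
(y,s_{ia\lambda},g_{ia\lambda})\in\hat D_i(a). \label{lp1}
\end{equation}
For $\pi\in\prod_{c\in\C_i}\Pi_c$, abbreviate
\[
F_i(a,\pi)=g_{ia\lambda_i}+\re(\lambda_i^*s_{ia\lambda_i})/\kappa_i+\tilde\psi_i(a,\pi).
\]
Introduce a variable $\theta$, and a variable $H_i(\pi_{E_i},b)$ for each $i$, each choice of prices on $E_i$ and each $b\in\{0,\dots,B\}$. For a missing node, $H$ is zero. Impose
\begin{align}
H_i(\pi_{E_i},b)&\ge F_i(a,\pi)+H_{i'}(\pi_{E_{i'}},b')\nonumber\\
&\quad+H_{i''}(\pi_{E_{i''}},b''), \label{lp2}\\
H_0(B)&\le\theta\le G. \label{lp3}
\end{align}
Here \eqref{lp2} is written for all $i$, $a$, $\pi$ and all integers $b',b''\ge0$ with $b=b_i(a)+b'+b''\le B$.

\begin{lem}\label{lem:dp}
For fixed values of the $F_i$, system \eqref{lp2} has a solution with $H_0(B)\le\theta$ if and only if
\begin{equation}
\sum_iF_i(u_i,\pi_{\C_i})\le\theta,\quad\forall u\in\mathcal U,\ \pi\in\Pi. \label{all}
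\end{equation}
\end{lem}

\begin{proof}
Let $\hat H_i(\pi_{E_i},b)$ be the maximum of the sum of the $F_k$ over the subtree of $\mathcal T$ rooted at $i$. The maximum is over states of total weight at most $b$ and over prices in $\Pi$ that extend $\pi_{E_i}$. It exists by A3.

By connectedness, a residual that occurs both inside and outside the subtree of $i'$ belongs to $E_{i'}$, and likewise for $i''$. Once $a$, $\pi_{\C_i}$, $b'$ and $b''$ are fixed, the two subtrees are therefore maximized independently. Hence $\hat H_i(\pi_{E_i},b)$ is the largest of the corresponding right-hand sides of \eqref{lp2}, evaluated at $\hat H$. So $\hat H$ solves \eqref{lp2}, and induction from the leaves shows that every solution satisfies $H\ge\hat H$. Finally, $\hat H_0(B)$ is the maximum of the left-hand side of \eqref{all}.
\end{proof}

Write $U=\sum_i|U_i|$. Below, \emph{polynomial time} means time polynomial in $B$, in $1/\eps$, and in the binary length of the input, which includes $\eps$ and $\eta$. The three lemmas give the main result.

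\begin{thm}\label{thm:main}
Under A1--A3, one can construct in polynomial time a system of linear inequalities whose projection $\mathbb P$ on $(y,\theta)$ satisfies
\begin{equation}
R(y)\le\theta\le G\ \Rightarrow\ (y,\theta)\in\mathbb P\ \Rightarrow\ R_\eps(y)\le\theta+\eta. \label{sandwich}
\end{equation}
It consists of $O(UK^2)$ copies of the nodal polyhedra and $O(U(B+1)^2n^3K^7)$ further inequalities. Moreover:
\begin{enumerate}
\item[(i)] If $Y$ is a polyhedron, one LP either certifies that \eqref{ropf} is infeasible or returns $y\in Y$ and $\theta\le\mathrm{OPT}$ with $R_\eps(y)\le\theta+\eta$.
\item[(ii)] For a given $y$, a scenario $\hat u$ with $Q(y,\hat u)\ge R_\eps(y)-\eta$ can be found in polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
If some $\mathcal L_i(a)$ is empty, then $R\equiv+\infty$ and we take $\mathbb P=\emptyset$. Otherwise we take \eqref{lp1}--\eqref{lp3}. The size bound holds because a bag has at most four power prices and three voltage prices. All coefficients have polynomial length.

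Suppose that $R(y)\le\theta\le G$. Every state occurs in some scenario, so all problems \eqref{phi} are feasible. Choose their minimizers as planned responses. By \eqref{approx} and weak duality, the left-hand side of \eqref{all} is at most $L(y,u,\pi)\le Q(y,u)\le\theta$. Lemma~\ref{lem:dp} gives $(y,\theta)\in\mathbb P$.

Suppose next that $(y,\theta)\in\mathbb P$. By \eqref{lp1}, every $\mathbb X(y,u)$ is nonempty. By \eqref{phi}, \eqref{approx} and Lemma~\ref{lem:dp}, we have $L(y,u,\pi)\le\theta+\eta/2$ on $\mathcal U\times\Pi$. Lemma~\ref{lem:dual} then yields
\[
\min\{R_\eps(y),2G\}\le\theta+\eta<2G .
\]
This proves \eqref{sandwich}. For (i), minimize $\theta$ subject to $(y,\theta)\in\mathbb P$ and $y\in Y$.

For (ii), if \eqref{phi} or \eqref{psi} is infeasible in some state, return a scenario that contains this state. Otherwise use the minimizers of \eqref{phi}, compute $\hat H$, and trace back a maximizing scenario $\hat u$. As above,
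\[
Q(y,\hat u)\ge\hat H_0(B)\ge\min\{R_\eps(y),2G\}-\eta .
\]
If $R_\eps(y)$ is finite, it is at most $G$ and the claim follows. If it is infinite, then $Q(y,\hat u)>G$, which forces $Q(y,\hat u)=+\infty$.
\end{proof}

If $Y$ has integer variables, the same system gives a single mixed-integer LP with no additional integer variables. The tolerance can also be moved to the safe side, so that the returned decision is exactly feasible in every scenario.

\begin{thm}\label{thm:safe}
Under A1--A3, one can construct, within the same bounds, a linear system whose projection $\mathbb P'$ satisfies
\begin{equation}
R_{-2\eps}(y)\le\theta\le G\ \Rightarrow\ (y,\theta)\in\mathbb P'\ \Rightarrow\ R(y)\le\theta+\eta. \label{safe}
\end{equation}
Suppose further that $Y$ is a polyhedron and that $R_{-\alpha}(y^\circ)<\infty$ for some $y^\circ\in Y$ and $\alpha\in[2\eps,1]$. Then, without knowledge of $y^\circ$, one LP returns $y\in Y$ with
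\[
R(y)\le\mathrm{OPT}+\eta+2\eps G/\alpha .
\]
\end{thm}

\begin{proof}
Change the limits in \eqref{lim} to $\lu_i/(1+\eps)$, $\vl_i/(1-\eps)$ and $\vu_i/(1+\eps)$, and keep $\kappa_i$. Split each state into four states of the same weight, in which $D_i(a)$ is translated in $s_i$ by $(\pm1\pm\ii)\eps\kappa_i$. Assumptions A1--A3 and \eqref{kappa} still hold. Let $\mathbb P'$ be the set given by Theorem~\ref{thm:main} for this instance. Since $\eps\le1/2$, the worst-case cost of this instance is at most $R_{-2\eps}$, which gives the first implication.

Let $(y,\theta)\in\mathbb P'$ and $u\in\mathcal U$. Let $Z$ be the set of mismatch vectors $e$ for which the original constraints, with $s_i+e_i$ in \eqref{bal}, have a solution of cost at most $\theta+\eta$. This set is compact and convex. Let $J$ be the box $\{|\re e_i|,|\im e_i|\le\eps\kappa_i,\ i\in\N\}$. By \eqref{sandwich}, for every vertex $d$ of $J$ there is $e\in J$ with $d+e\in Z$.

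We conclude by the cancellation argument of \cite{radstrom}. If $0\notin Z$, some real linear functional $f$ is negative on $Z$. Take a vertex $d$ that maximizes $f$ on $J$. Since $-e\in J$, we get $f(d+e)\ge0$, a contradiction. So $0\in Z$, and \eqref{safe} follows.

For the last claim, put $t=2\eps/\alpha$ and take any $y\in Y$ with $R(y)<\infty$. Let $u$ and mismatches $|e_i|\le2\eps\kappa_i$ be given. Combine an optimal recourse of $y$ for $u$ with a recourse of $y^\circ$ for $(u,e/t)$ under the limits of $R_{-\alpha}$, using weights $1-t$ and $t$. This shows that
\[
R_{-2\eps}\big((1-t)y+ty^\circ\big)\le(1-t)R(y)+tG\le G .
\]
Hence the least $\theta$ over $\mathbb P'$ with first stage in $Y$ is at most $\mathrm{OPT}+tG$. Now apply the second implication in \eqref{safe}.
\end{proof}

The physics entered only through \eqref{two}, Lemma~\ref{lem:repair} and the form of the blocks. If the tolerance is placed on the equations themselves, we obtain a robust counterpart, for convex recourse, of the treewidth theorem of \cite{bienstock}.

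\begin{thm}\label{thm:tw}
Fix $d$. Let the recourse minimize $\sum_ig_i$ subject to block constraints $(y,x_i)\in X_i(u_i)$ and affine equations $r_c(x)=0$, $c\in\C$. Assume A3 and the following:
\begin{itemize}
\item each $X_i(a)$ is closed and convex, $x_i$ is bounded on it, and $g_i\in[0,\overline g_i]$ is a coordinate of $x_i$;
\item $|r_c|\le2$ whenever the block constraints hold;
\item the graph on $\C$ that joins two equations involving a common block has treewidth less than $d$.
\end{itemize}
Define $R_\eps$ by relaxing the equations to $|r_c|\le\eps$. Then \eqref{sandwich} holds for the projection of a system made of $O(UK^d)$ copies of the sets $X_i(a)$ and $O((U+|\C|)(B+1)^2K^d)$ linear inequalities.
\end{thm}

\begin{proof}
Lemma~\ref{lem:dual} holds with $\delta_c=\eps$, since the definition of $R_\eps$ replaces Lemma~\ref{lem:repair}. The equations of a block form a clique, so they lie in one bag of a tree decomposition. By duplicating bags, we obtain a binary decomposition with $O(U+|\C|)$ nodes and bags of size at most $d$, in which each block has its own node. Every other node receives a single state of weight zero and $F=0$.

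For each block $i$, state $a$ and prices $\pi$ on its bag, introduce a copy of $x_i$ with $(y,x_i)\in X_i(a)$. Let $F_i(a,\pi)$ be the terms of the Lagrangian that belong to block $i$, evaluated at this copy. The constant term of each equation is assigned to one of its blocks. Lemma~\ref{lem:dp} and the proof of \eqref{sandwich} now apply unchanged.
\end{proof}

This covers, e.g., meshed networks of bounded degree and treewidth, and storage over a fixed number of periods.

\section{Verification of Tightness}

Whenever the relaxation is exact for all $y$ and $u$ (see \cite{low} for sufficient conditions), $R$ is also the worst-case cost under the AC equations, and Theorem~\ref{thm:safe} applies to that cost. We now show that convexity cannot be dropped in general. The polynomial dependence on $1/\eps$ and the continuity of the first stage are needed too. All three reductions use zero weights, and their source problems are taken from \cite{garey}.

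\begin{thm}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, none of the following can be done for radial networks satisfying A1--A3 in time polynomial in the input length.
\begin{enumerate}
\item[(a)] With no first stage and $\eps$ written in binary, distinguish $R\le\theta$ from $R_\eps\ge\theta+1/4$.
\item[(b)] With binary $y$ and $1/\eps$ polynomial in $n$, distinguish $\min_YR<\infty$ from $\min_YR_\eps=\infty$.
\item[(c)] With no first stage, equality in \eqref{cone}, and $1/\eps$ polynomial in $n$, distinguish $R<\infty$ from $R_\eps=\infty$. This holds even for trees of depth three with identical branches, the common band $0.9\le v_i\le1.1$, box limits on the injections, and only active loads uncertain.
\end{enumerate}
\end{thm}

In (a) and (c), we take $v_0=1$, and the only child of the root is a \emph{hub}, node $1$, with $|z_1|\ge1$ and $\lu_1=1$. Nodes $0$ and $1$ may inject at no cost any power whose real and imaginary parts are at most their rating in absolute value. Every $v_1\in[1/2,3/2]$ is then supported by an exact flow on branch $1$, with current $(\sqrt{v_1}-1)/z_1$. So the subtrees of the hub interact only through $v_1$.

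\begin{proof}[Proof of (a)]
\textsc{Partition} asks whether positive integers $\omega_1,\dots,\omega_m$ admit signs $\xi_k=\pm1$ with $\sum_k\xi_k\omega_k=0$. Let $\Omega=\sum_k\omega_k$, $\gamma=1/(16\Omega)$ and $\eps=\gamma^2$. Give the hub the band $[1/2,3/2]$. For each $\omega_k$, attach to the hub a leaf, also indexed by $k$, with
\[
z_k=\frac{\gamma(1+\ii)}{\omega_k},\quad\lu_k=\omega_k^2,\quad\vl_k=\vu_k=1,\quad\kappa_k=\omega_k .
\]
The leaf injects a real power $p_k$ with $|p_k|\le\omega_k$. In state $\xi_k=\pm1$, its load deviates by $\Omega\xi_k$, and its redispatch cost is $|p_k+\Omega\xi_k|=\Omega+\xi_kp_k$. Write the squared hub voltage as $1-2\gamma\nu$.

At an $\eps$-feasible point, \eqref{drop} gives
\[
2\gamma\,|\nu-p_k/\omega_k|\le\eps+2\sqrt2\,\gamma\eps+2\gamma^2(1+\eps)\le4\gamma^2 .
\]
If $\sum_k\xi_k\omega_k=0$, the cost is therefore at least $m\Omega-2\gamma\Omega$. Thus $R_\eps\ge m\Omega-1/8$.

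If no such signs exist, then $|\sum_k\xi_k\omega_k|\ge1$ in every scenario. Choose $\nu=\pm1/2$ with the sign opposite to this sum, $\ell_k=\omega_k^2$ and $p_k=\omega_k(\nu+\gamma)$. This point is feasible, so $R\le m\Omega-1/2+\gamma\Omega$. Take $\theta=m\Omega-7/16$.
\end{proof}

\begin{proof}[Proof of (b)]
\textsc{Exact Cover by 3-Sets} asks whether $m$ members of a given family of triples partition $\{1,\dots,3m\}$. Put $d_l=1+\ii l$. Build a star around the root with two kinds of leaves. The leaf of element $l$ injects $\xi_ld_l$ in state $\xi_l=\pm1$. The leaf of triple $A$ may inject any point of the hexagon $y_A\sum_{l\in A}[-d_l,d_l]$. All costs are zero. Let $Y$ consist of the binary vectors with
\begin{equation}
\sum_Ay_A=m,\qquad\sum_Ay_A\sum_{l\in A}l^2\le\sum_{l=1}^{3m}l^2. \label{Y}
\end{equation}
Let $\eps=10^{-4}/(m^3n)$ and $v_0=1$. Every leaf has $z=\eps(1+\ii)$, $\lu=400m^2$, the band $[1/2,3/2]$ and the rating $25m$. The root has the rating $25mn$ and the fixed injection $nz\lu$.

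An exact cover gives $y\in Y$ for which the leaf injections can be made to sum to zero in every scenario. Each of them has modulus at most $12m$. Setting $\ell_k=\lu$ and $v_k=1+2\re(z^*s_k)-|z|^2\lu$ gives a feasible point.

Now suppose that there is no exact cover, and let $y\in Y$. Let $m_l$ be the number of chosen triples that contain $l$, and put
\[
f(t)=\sum_l(m_l-1)\,|l-t| .
\]
Since $\sum_l(m_l-1)=0$, the function $f$ is constant on $t\le1$ and on $t\ge3m$, and the two constants are opposite. Assume that $f\ge0$ at $1,\dots,3m$. Then both constants vanish and $f\ge0$ everywhere. By \eqref{Y}, $\int_{\mathbb R}f=\sum_l(m_l-1)l^2\le0$. So $f\equiv0$ and every $m_l=1$, a contradiction. Hence $f(t)\le-1$ for some integer $t\in[1,3m]$.

Choose the states so that $\xi_l(l-t)=|l-t|$. The sum $s$ of the leaf injections then satisfies $\im s-t\re s\ge-f(t)\ge1$, so $|s|\ge1/(4m)$. At an $\eps$-feasible point, adding all the equations \eqref{bal} would give
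\[
|s|\le n|z|\lu+50\eps mn<1/(4m).
\]
Therefore $R_\eps(y)=\infty$.
\end{proof}

\begin{proof}[Proof of (c)]
\textsc{3-Partition} gives integers $\omega_1,\dots,\omega_{3m}$ in $(\Omega/4,\Omega/2)$ with sum $m\Omega$, and asks whether they split into $m$ groups of sum $\Omega$. It is NP-complete with $\Omega$ polynomial in $m$. Put
\[
W=2m\Omega,\quad\zeta=\frac1{20m},\quad\gamma=W^{-4},\quad\eps=\gamma^3,\quad\Delta=\gamma^2W^2 .
\]
All constants in $O(\cdot)$ below are absolute. After multiplying the instance by a constant, we may assume that $W$ is as large as needed. Since $\zeta\ge1/(10W)$, every term $O(W^{-2})$ below is then smaller than $\zeta/4$ in absolute value.

\emph{Construction.} All branches have $\lu=1$ and $z=r+\ii x=(24+7\ii)/25$, so that $|z|=1$. All nodes of $\N^+$ have $\vl=0.9$ and $\vu=1.1$. Each rating is twice the degree of the node, and all costs are zero.

Attach to the hub $4m$ laterals of two nodes each. Lateral $k$ has a center $\xi_k$ and a radius $h_k$.
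\begin{itemize}
\item For the \emph{items} $k\le3m$, we take $h_k=\omega_k/2+\zeta$. The center is uncertain and ranges over the multiples of $1/2$ in $[0,W]$. The proof is the same if it ranges over the whole interval.
\item For the \emph{separators} $k=3m+l$, $1\le l\le m$, we take $h_k=\Omega/2+\zeta$ and the fixed center $\xi_k=(2l-\frac12)\Omega$.
\end{itemize}
Fix a lateral and drop the index $k$. Call its inner node $2$ and its leaf $3$. Choose a rational $\beta>0$ of polynomial length with $|\beta^2+\gamma^2h^2-\vu\,\vl|\le\eps$. The injections are
\[
s_3=\vu z-\beta-\ii\gamma t,\qquad s_2=\vl z-\beta z^2-\gamma\xi x/r .
\]
The operator controls $t\in[-2W,2W]$. In lateral $4m$, the range is $t\in[0,2W]$.

\emph{Behavior of a lateral.} Let $\Phi(v)=|v-z^*s_3|^2/v$. As $|s_3|\le0.35$, the slope $1-|s_3|^2/v^2$ of $\Phi$ lies in $[3/4,1]$ for $v\ge0.8$. Moreover,
\begin{equation}
\Phi(\vu)=\frac{\beta^2+\gamma^2t^2}{\vu}=\vl+\frac{\gamma^2(t^2-h^2)}{\vu}+O(\eps). \label{Phi}
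\end{equation}
At an $\eps$-feasible point with equality in \eqref{cone}, we have $v_2=\Phi(v_3)+O(\eps)$, $v_2\ge\vl-O(\eps)$ and $v_3\le\vu+O(\eps)$. Together with \eqref{Phi} and the bounds on the slope, these give
\begin{equation}
|t|\ge h-O(\gamma),\quad v_3=\vu+O(\Delta),\quad v_2=\vl+O(\Delta). \label{gap}
\end{equation}
Direct expansion shows that
\[
s_3-z|s_3|^2/\vu=z^2(\beta-\ii\gamma t)-z\,\Phi(\vu).
\]
Hence $S_2=-\ii z^2\gamma t-\gamma\xi x/r+O(\Delta)$. It follows that $\re(z^*S_2)=x\gamma(t-\xi)+O(\Delta)$ and $\ell_2=O(\Delta)$. Write $v_1=\vl+2x\gamma\nu$. Equation \eqref{drop} for branch $2$ becomes
\begin{equation}
\nu=\xi-t+O(W^{-2}). \label{nu}
\end{equation}
Each lateral thus excludes an interval of values of $\nu$ around its center.

\emph{A partition gives $R_\eps=\infty$.} By \eqref{gap} and \eqref{nu}, every $\eps$-feasible point has $|\nu-\xi_k|>h_k-\zeta/2$ for all $k$. The lower limit at the hub gives $\nu\ge-\zeta/4$, and $t\ge0$ in lateral $4m$ gives $\nu\le W$.

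Call the intervals $[(2l-2)\Omega,(2l-1)\Omega]$, $1\le l\le m$, the \emph{bins}. Given a partition, choose the centers of the items so that the closed intervals of length $\omega_k$ around them tile the bins. Together with the separators, the closed intervals of radius $h_k-\zeta$ then cover $[0,W]$. So no value of $\nu$ is possible.

\emph{No partition gives $R<\infty$.} Fix any centers, and let $I_k$ be the open interval of radius $h_k+\zeta$ around $\xi_k$. For an item, $I_k$ has length $\omega_k+4\zeta<\Omega$, so it meets at most one bin. As there is no partition, the items that meet some bin have total size at most $\Omega-1$. Counting the adjacent separators, the $I_k$ cover at most $\Omega-1+(12m+4)\zeta<\Omega$ of the length of that bin. Choose $\nu$ in this bin and outside all the $I_k$.

In each lateral, set $v_3=\vu$ and let $t$ vary within $\zeta/2$ of $\xi-\nu$. These values of $t$ are admissible, also in lateral $4m$ because $\nu<\xi_{4m}$. They satisfy $|t|\ge h+\zeta/2$, so $v_2=\Phi(\vu)$ lies in $[\vl,\vu]$ by \eqref{Phi}. Both squared currents are below $1$. The exact equations of the two branches determine a hub voltage that is continuous in $t$ and obeys \eqref{nu}. By the intermediate value theorem, it equals $\vl+2x\gamma\nu\in[\vl,\vu]$ for some such $t$. All laterals then agree on $v_1$, and the scenario is exactly feasible.
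\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:hard} together show what the conic relaxation gains in a radial network. For one scenario, both the conic and the AC model can be approximated in polynomial time. For the worst of exponentially many scenarios, only the conic model has a fully polynomial scheme, unless $\mathrm P=\mathrm{NP}$. These are complexity statements: the exponent in Theorem~\ref{thm:main} is large, and we make no claim about the numerical performance of the full LP.

\end{document}
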